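# Central Moment Inequalities and Positive Loop Series in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The signs of the loop corrections to belief propagation (BP) are set by central moments. For a ferromagnetic Ising model with non-negative fields, the Griffiths–Hurst–Sherman (GHS) inequality fixes the sign of the third central moment. We prove that the central moments of every order have a definite sign, on every graph and at every temperature. This follows from a more general theorem: both Griffiths inequalities hold under external fields of arbitrary signs once the spins are suitably shifted. We determine exactly which shifts work for a model and all of its induced submodels. For ferromagnets with non-negative fields, it follows that the loop series is termwise non-negative however the interactions are grouped into factors, and that its partial sums are log-supermodular. Local loop corrections may therefore be multiplied. For pairwise models in a positive field, the resulting lower bounds rise from the Bethe value to the true partition function at an exponential rate that does not depend on the couplings.

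## 1 Introduction

Most guarantees for approximate inference assume that a graphical model has weak interactions or few short cycles. Attractive models, whose neighboring variables prefer to agree, are an exception. For them, correlation inequalities can reveal the direction of an approximation's error even when its size is unknown.

Sudderth, Wainwright, and Willsky [22] applied this idea to the loop series of Chertkov and Chernyak [4]. They called a binary distribution *attractive* if all of its central moments are non-negative. They showed that if the factor beliefs at a BP fixed point are attractive, and the node beliefs lean the appropriate way, then no loop correction is negative. The Bethe approximation is then a lower bound. That bound was later proved for all log-supermodular binary models [19], and other proofs cover the pairwise case [23, 24]. These arguments do not give the signs of individual loop terms, which are needed to certify a truncated series [9]. For factors on more than two variables, [22] left open which potentials produce attractive beliefs.

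The most basic instance of this question concerns the Ising model itself. Is a ferromagnet with non-negative fields attractive in this sense? Order two is an inequality of Griffiths, Kelly, and Sherman [10, 12], and order three is the GHS inequality [11]. Work on higher orders has concentrated on cumulants, whose signs are known at zero field [3, 13, 20]. In a field, the fourth cumulant of even a single spin changes sign. For fields of mixed signs the Griffiths and GHS inequalities fail, and the available substitutes [1, 5, 6, 17] concern increasing functions, boundary influence, or differences between two copies of the model.

Our first main contribution answers this question affirmatively, and so extends GHS to all orders. The underlying result, Thm. 1, applies to every attractive binary pairwise model, whatever its fields. Both Griffiths inequalities and the GHS inequality are special cases. To our knowledge, neither this theorem nor its consequence for central moments has appeared before. The proof uses the duplicated variables of Ginibre, Lebowitz, and Percus [8, 13, 17] in an induction that deletes one node at a time. The deletion step was suggested by conditioning on clusters in the random current representation [2].

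Our second contribution applies these inequalities to inference. Section 4 proves termwise positivity for factors built from arbitrary ferromagnetic blocks, including blocks with hidden variables. It then shows that local corrections can be multiplied to give convergent lower bounds. Existing convergence results for expansions around BP assume decaying loop weights [16], whereas ours allows any coupling strengths. We also find the exact threshold above which the higher-order potentials of [22] give attractive beliefs.

## 2 Attractive Graphical Models

### 2.1 Ising Models and Classical Inequalities

Let $G=(V,E)$ be a finite graph with a spin $z_s\in\{-1,+1\}$ at each node. Any strictly positive, attractive binary pairwise model can be written as a *ferromagnet*

$$p(z)\propto\exp\Big\{\sum_{s\in V}\theta_s z_s+\sum_{(s,t)\in E}\theta_{st}z_sz_t\Big\},\qquad \theta_{st}\ge 0,\quad\theta_s\in\mathbb R. \tag{1}$$

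We set $\theta_{st}=0$ for non-edges, and call the model *aligned* if $\theta_s\ge0$ for all $s$.

For $U\subseteq V$, the *induced submodel* on $U$ keeps only the terms of eq. (1) whose nodes all lie in $U$. We denote its expectation by $\mathbb E_U$, its normalizing constant by $W_U$, and its means by $m^U_s:=\mathbb E_U[z_s]$. The index is dropped when $U=V$.

The proof of Thm. 1 uses no earlier inequality. Its applications use three classical facts about ferromagnets.

- **(G)** In an aligned model, $\mathbb E[\prod_{s\in a}z_s]$ is non-negative, and non-decreasing in every $\theta_s$ and $\theta_{st}$ [10, 12].
- **(FKG)** For arbitrary fields, each mean $m_s$ is non-decreasing in each field $\theta_t$ [6].
- **(LY)** The polynomial $\sum_{S\subseteq V}\prod_{s\in S}\lambda_s\prod_{s\in S,\,t\notin S}e^{-2\theta_{st}}$ is non-zero when all $\lambda_s\in\mathbb C$ satisfy $|\lambda_s|<1$ [14].

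### 2.2 Belief Propagation and the Loop Series

Consider a factor graph with positive potentials,

$$p(z)=\frac1Z\prod_{s\in V}e^{\theta_sz_s}\prod_{c\in C}\psi_c(z_c). \tag{2}$$

Write the BP message from factor $c$ to node $s$ as $e^{u_{cs}z_s}$. The beliefs are

$$\tau_s(z_s)\propto e^{(\theta_s+\sum_{d\ni s}u_{ds})z_s},\qquad \tau_c(z_c)\propto\psi_c(z_c)\prod_{s\in c}\tau_s(z_s)e^{-u_{cs}z_s}. \tag{3}$$

At a fixed point, $\tau_s$ is a marginal of $\tau_c$ whenever $s\in c$.

Given a fixed point, let $y_s:=\mathbb E_{\tau_s}[z_s]$, $\xi_s:=y_s-z_s$, and $\xi_a:=\prod_{s\in a}\xi_s$. The functions $\xi_a$ form an orthogonal basis under the product distribution $\tilde\tau=\prod_s\tau_s$. Hence

$$K_c:=\frac{\tau_c}{\prod_{s\in c}\tau_s}=\sum_{a\subseteq c}\beta_{c,a}\,\xi_a,\qquad \beta_{c,a}=\frac{\mathbb E_{\tau_c}[\xi_a]}{\prod_{s\in a}(1-y_s^2)}. \tag{4}$$

For a set of factors $D\subseteq C$, define

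$$L(D):=\mathbb E_{\tilde\tau}\Big[\prod_{c\in D}K_c\Big]=\sum_{F}r_F,\qquad r_F=\prod_{c\in D}\beta_{c,a_c}\prod_{s\in V}\mathbb E_{\tau_s}\big[\xi_s^{d_s(F)}\big]. \tag{5}$$

Here $F$ selects a subset $a_c\subseteq c$ for each $c\in D$, and $d_s(F)$ counts the selected subsets that contain $s$. A term vanishes if some $|a_c|$ or $d_s(F)$ equals one. Thus $L(D)$ sums the *generalized loops* contained in $D$, with the empty loop contributing one.

If $Z_\beta$ is the Bethe approximation at the fixed point, the loop series identity [4, 22] states that

$$Z=Z_\beta\,L(C). \tag{6}$$

## 3 Central Moment Inequalities

Fix a vector $y\in\mathbb R^V$, and again write $\xi_s=y_s-z_s$. A *positive polynomial* is a polynomial in the variables $\xi_s$ with non-negative coefficients, repeated variables being allowed. When $|y_s|<1$ the variable $\xi_s$ takes both signs, so a positive polynomial need be neither non-negative nor monotone as a function of $z$.

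### 3.1 Inequalities for Arbitrary Fields

**Theorem 1.** *Consider a ferromagnet with arbitrary real fields, and let $y\in\mathbb R^V$. The following conditions are equivalent.*

*(i) $y_s\ge0$ and $y_s\ge m_s^U$ for all $s\in U\subseteq V$.*

*(ii) $\mathbb E_U[f]\ge0$ for every $U\subseteq V$ and every positive polynomial $f$ in $\{\xi_s\}_{s\in U}$.*

*When they hold, any two such polynomials also satisfy*

$$\mathbb E_U[fg]\ \ge\ \mathbb E_U[f]\,\mathbb E_U[g]. \tag{7}$$

*Proof.* Assume (ii). The choice $f=\xi_s$ gives $y_s\ge m^U_s$. If $y_s<0$, the negative value $y_s-1$ of $\xi_s$ exceeds its other value $y_s+1$ in modulus. Both values have positive probability, so $\mathbb E_U[\xi_s^k]<0$ for large odd $k$. This contradiction proves (i).

Now assume (i). Let $z$ and $z'$ be independent samples from the submodel on $U$, with joint expectation $\mathbb E^{(2)}_U$. Define

$$\eta_s:=\frac{\xi_s+\xi_s'}2=y_s-\frac{z_s+z_s'}2,\qquad \delta_s:=\frac{\xi_s-\xi_s'}2=\frac{z_s'-z_s}2 .$$

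We show by induction on $|U|$ that

$$\mathbb E^{(2)}_U\Big[\prod_{s\in U}\eta_s^{j_s}\delta_s^{k_s}\Big]\ge0\qquad\text{for all integers } j_s,k_s\ge0. \tag{8}$$

Condition (ii) and eq. (7) are obtained within the inductive step. The case $U=\emptyset$ is trivial, so assume eq. (8) for all proper subsets of $U$.

*Step 1: monomials containing a difference variable.* Suppose that $k_v\ge1$ for some $v\in U$. The monomial then vanishes unless $z_v'=-z_v$. On this event, $\delta_v=z_v'\in\{-1,+1\}$ and $\eta_v=y_v$. Moreover,

$$\theta_v(z_v+z_v')=0,\qquad z_vz_t+z_v'z_t'=2\delta_v\delta_t .$$

In particular, the field at $v$ cancels, whatever its sign. Put $U'=U\setminus\{v\}$ and $H=2\sum_{t\in U'}\theta_{vt}\delta_t$. Summing over the two values of $\delta_v$ shows that the expectation in eq. (8) equals

$$\Big(\frac{W_{U'}}{W_U}\Big)^2\,y_v^{j_v}\;\mathbb E^{(2)}_{U'}\Big[\big(e^{H}+(-1)^{k_v}e^{-H}\big)\prod_{s\in U'}\eta_s^{j_s}\delta_s^{k_s}\Big], \tag{9}$$

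where $0^0=1$. The first factor inside the expectation is $2\cosh H$ or $2\sinh H$. Because $\theta_{vt}\ge0$, it is an absolutely convergent power series in the $\delta_t$ with non-negative coefficients. Since $y_v\ge0$, the inductive hypothesis shows that eq. (9) is non-negative.

*Step 2: covariances.* For a positive polynomial $f$,

$$f(\xi)-f(\xi')=f(\eta+\delta)-f(\eta-\delta).$$

This is twice the part of $f(\eta+\delta)$ having odd total degree in $\delta$. Its coefficients are therefore non-negative, and each of its monomials contains a difference variable. Step 1 gives

$$\operatorname{Cov}_U(f,g)=\tfrac12\,\mathbb E^{(2)}_U\big[(f(\xi)-f(\xi'))(g(\xi)-g(\xi'))\big]\ge0,$$

which is eq. (7) on $U$.

*Step 3: moments.* By (i), $\mathbb E_U[\xi_s]=y_s-m_s^U\ge0$. For any monomial $f$, Step 2 gives $\mathbb E_U[\xi_sf]\ge\mathbb E_U[\xi_s]\,\mathbb E_U[f]$. Induction on the degree of $f$ proves (ii) on $U$.

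*Step 4: the remaining monomials.* Suppose that all $k_s=0$. Substituting $\eta_s=(\xi_s+\xi_s')/2$ expresses the monomial in eq. (8) as a non-negative combination of products $f(\xi)g(\xi')$ of monomials. By independence and Step 3, each has expectation $\mathbb E_U[f]\,\mathbb E_U[g]\ge0$. This completes the induction. $\square$

Condition (i) involves exponentially many submodels, but one auxiliary model supplies a valid shift. Let $m^+$ denote the vector of means obtained when every field $\theta_s$ is replaced by $\max(\theta_s,0)$.

**Corollary 1.** *In any ferromagnet, and for any $y\ge m^+$, positive polynomials have non-negative expectations and non-negative covariances.*

*Proof.* By (FKG), raising the negative fields to zero does not decrease $m_s^U$. The submodel on $U$ is a marginal of the model in which all couplings leaving $U$ are set to zero. By (G), restoring those couplings does not decrease the mean either. Hence $m^U_s\le m_s^+$. Also $m_s^+\ge0$ by (G), so Thm. 1 applies. $\square$

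The case $y_s\equiv1$ is contained in the FKG inequality [6], since positive polynomials are then decreasing in $z$. Theorem 1 determines how far the shift can be lowered. If no field is positive, then $m^+=0$, and we recover both Griffiths inequalities for the spins $-z_s$.

For mixed fields, the choice $f=\xi_v$ and $g=\xi_s\xi_t$ gives

$$\frac{\partial m_v}{\partial\theta_{st}}\ \le\ m_s^+\frac{\partial m_v}{\partial\theta_t}+m_t^+\frac{\partial m_v}{\partial\theta_s}. \tag{10}$$

This is a form of GHS that holds, for example, in every realization of a random field Ising model.

### 3.2 Inequalities for Aligned Fields

In an aligned model $m^+=m$, so Cor. 1 permits centering at the true means. Applying it to monomials gives the following result.

**Corollary 2 (GHS at all orders).** *In an aligned ferromagnet, for every $k$ and all nodes $s_1,\dots,s_k$, not necessarily distinct,*

$$\kappa(s_1,\dots,s_k):=(-1)^k\,\mathbb E\Big[\prod_{i=1}^k(z_{s_i}-m_{s_i})\Big]\ \ge\ 0. \tag{11}$$

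*Furthermore, for $1\le j<k$,*

$$\kappa(s_1,\dots,s_k)\ \ge\ \kappa(s_1,\dots,s_j)\,\kappa(s_{j+1},\dots,s_k). \tag{12}$$

The case $k=3$ of eq. (11) is the GHS inequality. At order four, eq. (12) bounds the fourth cumulant from below by $-\kappa(s_1,s_3)\kappa(s_2,s_4)-\kappa(s_1,s_4)\kappa(s_2,s_3)$, in any non-negative field.

The binary variables $x_s=(1-z_s)/2$ satisfy $m_s-z_s=2(x_s-\mathbb E[x_s])$ and $\mathbb E[x_s]\le\frac12$. Thus every marginal of an aligned ferromagnet is attractive in the sense of [22].

Both inequalities remain true when spins are replaced by non-negative linear combinations of spins, and they pass to any limit in which moments converge. They therefore also hold in the infinite-volume plus state and, by the approximation of Simon and Griffiths [21], in ferromagnetic lattice $\varphi^4$ models with non-negative fields.

## 4 Loop Series Bounds in Aligned Models

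We call a potential $\psi_c$ a *ferromagnetic block* if it is proportional to the marginal on $z_c$ of an aligned ferromagnet. That ferromagnet may contain any number of hidden spins, which are private to the factor. Single edges are blocks. So is any group of edges of a ferromagnet, such as a patch of a grid with its interior summed out.

Suppose that all $\theta_s\ge0$ in eq. (2), and that every factor is a ferromagnetic block. We call a BP fixed point *aligned* if all $u_{cs}\ge0$.

Such a fixed point always exists. The BP update sets $\tanh u_{cs}$ equal to the mean of $z_s$ under $\psi_c$, tilted by the incoming fields at the other nodes of $c$. This map is continuous and bounded. It preserves non-negativity by (G), and is monotone by (FKG). Parallel BP started from $u=0$ therefore increases to an aligned fixed point.

### 4.1 Partition Function Bounds for Ferromagnetic Blocks

For $D\subseteq C$, let $p_D:=\tilde\tau\prod_{c\in D}K_c\,/\,L(D)$. By eqs. (3) and (4),

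$$p_D(z)\propto\prod_{s\in V}e^{(\theta_s+\sum_{c\ni s,\,c\notin D}u_{cs})z_s}\prod_{c\in D}\psi_c(z_c). \tag{13}$$

This distribution treats the factors in $D$ exactly and replaces all others by their BP messages. In particular, $p_\emptyset=\tilde\tau$ and $p_C=p$.

**Theorem 2.** *Consider a factor graph of ferromagnetic blocks with fields $\theta_s\ge0$, and an aligned BP fixed point with means $y$.*

*(i) Every loop term $r_F$ is non-negative.*

*(ii) For every positive polynomial $f$ in $\xi=y-z$, the expectation $\mathbb E_{p_D}[f]$ is non-negative and non-decreasing in $D$.*

*(iii) The function $\log L$ is non-decreasing and supermodular. That is, for $D\subseteq D'\subseteq C\setminus\{c\}$,*

$$1\ \le\ \frac{L(D\cup\{c\})}{L(D)}\ \le\ \frac{L(D'\cup\{c\})}{L(D')}. \tag{14}$$

*Proof.* By eq. (3), each $\tau_c$ is a marginal of an aligned ferromagnet, and its means are $y_s$. Corollary 2 gives $\beta_{c,a}\ge0$, so $K_c$ is a positive polynomial. The same corollary, applied to a single spin, gives $\mathbb E_{\tau_s}[\xi_s^d]\ge0$ for all $d$. This proves (i). It also shows that

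$$\mathbb E_{p_D}[f]=\frac{1}{L(D)}\,\mathbb E_{\tilde\tau}\Big[f\prod_{c\in D}K_c\Big]\ge0 .$$

Taking $f=\xi_s$ gives $y_s\ge\mathbb E_{p_D}[z_s]$.

By eq. (13), $p_D$ is also a marginal of an aligned ferromagnet. Extend $y$ by the value one on its hidden spins. Then $y$ dominates all of that model's means, so Cor. 1 applies. For $c\notin D$ it yields

$$\mathbb E_{p_{D\cup\{c\}}}[f]=\frac{\mathbb E_{p_D}[fK_c]}{\mathbb E_{p_D}[K_c]}\ \ge\ \mathbb E_{p_D}[f],$$

which proves (ii).

Finally, $L(D\cup\{c\})/L(D)=\mathbb E_{p_D}[K_c]$, and this equals one when $D=\emptyset$. Applying (ii) with $f=K_c$ proves (iii). $\square$

For pairwise factors, part (i) is due to [22]. It certifies any truncation of the loop series. However, adding polynomially many bounded terms improves $\log Z_\beta$ by only $O(\log|V|)$, while the Bethe error on a grid is typically proportional to $|V|$.

Part (iii) removes this limitation. Order the factors, and let $N_c$ be any set of factors preceding $c$. Telescoping $L(C)$ in eq. (6) and applying eq. (14) gives

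$$Z\ \ge\ Z_\beta\prod_{c\in C}\frac{L(N_c\cup\{c\})}{L(N_c)}. \tag{15}$$

As an example, let $\gamma_1,\dots,\gamma_k$ be cycles of a pairwise model, each containing an edge absent from the earlier ones. The squares of a planar grid can be listed in this way. Order the edges by first appearance. For the last edge of $\gamma_i$, take $N_c$ to be the rest of that cycle, and take $N_c=\emptyset$ for all other edges. If $\rho_e$ is the correlation coefficient of the belief on edge $e$, then eq. (15) becomes

$$Z\ \ge\ Z_\beta\prod_{i=1}^k\Big(1+\prod_{e\in\gamma_i}\rho_e\Big). \tag{16}$$

Some restriction on the fields is needed here. Consider two cycles joined by an edge whose endpoints have opposite biases. The full graph is then a negative generalized loop, and eq. (16) fails.

### 4.2 Convergent Bounds for Pairwise Models

Now take the factors to be the edges of $G$, in any order. Let $N_e(r)$ consist of the edges that precede $e$ and have an endpoint at distance less than $r$ from an endpoint of $e$. Let $Z^{(r)}$ be the right side of eq. (15) for this choice.

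**Theorem 3.** *Consider a ferromagnet on any graph, with fields $\theta_s\ge h>0$ and arbitrary couplings $\theta_{st}\ge0$. At any aligned BP fixed point,*

$$Z_\beta=Z^{(0)}\le Z^{(1)}\le Z^{(2)}\le\dots\le Z,\qquad \log Z-\log Z^{(r)}\le 56\,|E|\,e^{-2h(r+1)}. \tag{17}$$

The rate comes from the following lemma. It is an instance of the known principle that absence of zeros implies spatial mixing [18], and is proved in the appendix.

**Lemma 1.** *Let $q$ and $q'$ be ferromagnets on $G$ with all fields at least $h>0$. Suppose that every node at distance less than $r$ from $s$ has the same field, and the same incident couplings, in both. Then $|q(z_s=1)-q'(z_s=1)|\le2e^{-2h(r+1)}$.*

*Proof of Thm. 3.* The chain of inequalities follows from eqs. (14) and (15).

For the error bound, fix $e=(s,t)$. Given $D\not\ni e$, let $q_D$ be the model of eq. (13) with the two fields $u_{es}$ and $u_{et}$ removed. Its fields are still at least $h$. Put $a=\tanh u_{es}$ and $b=\tanh u_{et}$. Since $K_e\propto e^{\theta_{st}z_sz_t-u_{es}z_s-u_{et}z_t}$,

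$$\frac{L(D\cup\{e\})}{L(D)}=A_e\,\frac{1+\tanh(\theta_{st})\,\mathbb E_{q_D}[z_sz_t]}{1+a\,\mathbb E_{q_D}[z_s]+b\,\mathbb E_{q_D}[z_t]+ab\,\mathbb E_{q_D}[z_sz_t]}, \tag{18}$$

where $A_e$ does not depend on $D$. By (G), both the numerator and the denominator of the fraction are at least one.

We compare $D=N_e(r)$ with the set of all edges preceding $e$. Write $\epsilon=2e^{-2h(r+1)}$. By Lemma 1, $q_D(z_s=1)$ and $q_D(z_t=1)$ each change by at most $\epsilon$. Conditioning on $z_s=1$ deletes $s$ and raises its neighbors' fields, so the lemma also applies to $q_D(z_t=1\mid z_s=1)$. Hence $q_D(z_s=z_t=1)$ changes by at most $2\epsilon$.

Each of the two means therefore changes by at most $2\epsilon$. The correlation

$$\mathbb E_{q_D}[z_sz_t]=1-2q_D(z_s=1)-2q_D(z_t=1)+4q_D(z_s=z_t=1)$$

changes by at most $12\epsilon$. The logarithm of eq. (18) thus changes by at most $12\epsilon+16\epsilon=28\epsilon$. Summing over edges proves eq. (17). $\square$

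On a square grid, each ratio in $Z^{(r)}$ involves a subgraph of treewidth $O(r)$. For fixed $h$, and given the fixed point, a relative error $\varepsilon$ is thus reached with a number of operations polynomial in $|V|/\varepsilon$.

A deterministic approximation scheme for bounded-degree ferromagnets in a field is already known [15], as are telescoping estimates based on extreme boundary conditions [7]. Theorem 3 shows that BP messages can serve as the boundary condition. The resulting estimates are exact on trees at every radius, and always lie between $Z_\beta$ and $Z$.

### 4.3 Symmetric Higher-Order Potentials

The higher-order example in [22] rewards agreement among $k$ variables:

$$\psi_c(z_1,\dots,z_k)\propto1+w\,\mathbb 1[z_1=\dots=z_k],\qquad w=e^{2\theta_c}-1>0. \tag{19}$$

For $k\le3$ this is a product of attractive pairwise terms, so Cor. 2 applies. For larger $k$ there is a sharp threshold, which we prove in the appendix.

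**Proposition 1.** *Let $k\ge4$, and consider beliefs $\tau_c\propto\psi_c\prod_se^{h_sz_s}$, with each $\xi_s$ centered under $\tau_c$. The inequality $\mathbb E_{\tau_c}[\xi_a]\ge0$ holds for all $a\subseteq c$ and all fields $h_s\ge0$ if and only if $w\ge2^{k-1}$.*

Above the threshold, these factors can be included in Thm. 2(i) at any aligned fixed point. Below it, a third moment can have the wrong sign although all nodes lean the same way. The remark in Sec. 4.2 of [22] that a common bias suffices for these potentials therefore needs qualification. Since eq. (19) is always log-supermodular and symmetric, Prop. 1 also shows that those two properties cannot replace pairwise interactions in Cor. 2.

## 5 Discussion

For shifted spins in a ferromagnet, non-negative shifts and non-negative first moments on all induced submodels imply both Griffiths inequalities. In aligned models, this gives the sign of every central moment and turns local loop corrections into convergent lower bounds. Theorem 1 allows arbitrary fields, but the bounds of Sec. 4 require aligned ones.

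The hypotheses of [22] concern marginals rather than fields, and suggest a further question. Does eq. (11) hold whenever all means $m_s$ are non-negative, even if some fields are negative? It does on trees, by eq. (4), but we have not resolved the general case.

The covariance inequality (12) does not extend in this way. Take a star with positive couplings whose center has positive mean and whose three leaves have mean zero. Then $f=\xi_1\xi_2\xi_3$ and $g=\xi_1\xi_2$ have positive expectations, while $\mathbb E[fg]=\mathbb E[\xi_3]=0$. A proof of eq. (11) under the weaker hypothesis would therefore need a different argument.

## Appendix: Locality of Marginals and Moments of Symmetric Potentials

*Proof of Lemma 1.* Index configurations by their set $S$ of negative spins. For either model, define

$$P(\zeta)=\sum_{S\subseteq V}\ \prod_{v\in S}\zeta_ve^{-2\theta_v}\prod_{v\in S,\,t\notin S}e^{-2\theta_{vt}}.$$

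Consider a monomial with support $T$ in the formal power series $\log P$. Its coefficient can be found after setting $\zeta_v=0$ outside $T$. It therefore depends only on the fields in $T$ and the couplings incident to $T$. If $T$ is disconnected in $G$, the restricted polynomial factors over the components of $T$, and the coefficient is zero.

A connected set of at most $r$ nodes that contains $s$ lies at distance less than $r$ from $s$. Hence the series $\zeta_s\,\partial\log P/\partial\zeta_s$ agree in the two models through total degree $r$.

Set $\zeta_v=\omega$ for all $v\neq s$, and write $P=P_0(\omega)+\zeta_sP_1(\omega)$. By (LY), $P\ne0$ whenever $|\omega|,|\zeta_s|<e^{2h}$. On the disk $|\omega|<e^{2h}$, this forces $P_0\neq0$ and $e^{2h}|P_1|\le|P_0|$. The function $R(\omega)=\omega P_1(\omega)/P_0(\omega)$ is thus analytic on this disk, with $|R|\le1$.

At $\zeta_s=\omega$ we have $\zeta_s\,\partial\log P/\partial\zeta_s=R/(1+R)$. The functions $R_q$ and $R_{q'}$ of the two models therefore agree through order $\omega^r$. The Schwarz lemma gives $|R_q(1)-R_{q'}(1)|\le2e^{-2h(r+1)}$. Finally, $q(z_s=1)=1/(1+R_q(1))$ with $R_q(1)\ge0$, and likewise for $q'$. The map $x\mapsto1/(1+x)$ is 1-Lipschitz on $[0,\infty)$, which proves the lemma. $\square$

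*Proof of Prop. 1.* Put $\lambda_s=e^{-2h_s}\in(0,1]$, $\Lambda=\prod_s\lambda_s$, and $B=w^{-1}\prod_s(1+\lambda_s)$. In the variables $x_s=(1-z_s)/2$, the belief is a mixture with weights proportional to $(1,B,\Lambda)$. Its three components are the all-zero configuration, independent bits with odds $\lambda_s$, and the all-one configuration.

Under these components, the mean of $x_s/\mathbb E_{\tau_c}[x_s]-1$ equals $-1$, $\mu_s$, and $\nu_s$ respectively, where

$$\mu_s=\frac{\lambda_s-\Lambda}{B\lambda_s+\Lambda(1+\lambda_s)},\qquad \nu_s=\frac{1+\lambda_s+B}{B\lambda_s+\Lambda(1+\lambda_s)}.$$

These satisfy $0\le\mu_s\le\nu_s$ and $B\mu_s+\Lambda\nu_s=1$. The moment $\mathbb E_{\tau_c}[\xi_a]$ has the same sign as $(-1)^{|a|}+\Phi(a)$, where

$$\Phi(a):=B\prod_{s\in a}\mu_s+\Lambda\prod_{s\in a}\nu_s .$$

For necessity, take $\lambda_1=\dots=\lambda_{k-1}=1$ and let $\lambda_k\to0$. Then $\Phi(\{1,2,3\})\to(w/2^{k-1})^2$. If $w<2^{k-1}$, this third moment is negative for small $\lambda_k$.

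For sufficiency, let $w\ge2^{k-1}$. Repeated use of $(1+x)(1+x')\le2(1+xx')$ on $[0,1]^2$ gives $B\le1+\Lambda$. Since $\Phi=1$ on singletons, it suffices to show that $\Phi(a\cup\{t\})\ge\Phi(a)$ for every non-empty $a$ and $t\notin a$.

Holding $B$ and $\Lambda$ fixed, let $\mu_*$ and $\nu_*$ be the values of the formulas above at $\lambda_s=1$. The formula for $\mu_s$ increases with $\lambda_s$, so $\mu_s\le\mu_*$. We have

$$\frac{\Phi(a\cup\{t\})}{\Phi(a)}=\pi\mu_t+(1-\pi)\nu_t,\qquad \pi=\frac{B\prod_{s\in a}\mu_s}{\Phi(a)}.$$

Every ratio $\mu_s/\nu_s$ is at most one. For any $s\in a$ it follows that $\pi/(1-\pi)\le B\mu_s/(\Lambda\nu_s)$, and hence $\pi\le B\mu_s\le B\mu_*$. Moving weight toward the smaller term twice gives

$$\pi\mu_t+(1-\pi)\nu_t\ \ge\ B\mu_*\mu_t+\Lambda\nu_*\nu_t\ =\ (B\mu_t)\mu_*+(1-B\mu_t)\nu_*\ \ge\ B\mu_*^2+\Lambda\nu_*^2 .$$

Direct calculation shows that

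$$B\mu_*^2+\Lambda\nu_*^2-1=\frac{(1-\Lambda)\big[B(1-\Lambda)+4\Lambda-B^2\big]}{(B+2\Lambda)^2}.$$

The bracket is concave in $B$. It equals $4\Lambda$ at $B=0$ and $2\Lambda(1-\Lambda)$ at $B=1+\Lambda$, so it is non-negative throughout this range. $\square$
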